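# Confidence Intervals in Subquadratic Memory Need $d\log d$ Sample Reads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference methods for stochastic gradient descent (SGD), such as the cheap bootstrap, aim to produce confidence intervals without storing a $d\times d$ matrix. We determine when this is possible in well-conditioned Gaussian linear regression. Consider any procedure that makes $p$ passes over $n\gtrsim d$ observations and keeps between $Cd\log d$ and $d^{2-\delta}$ bits. Valid intervals of length $O(n^{-1/2})$ are attainable if and only if $pn\gtrsim d\log d$, up to constant factors. Below this threshold they must be polynomially longer, even for one prespecified coefficient. Yet one pass of SGD already estimates the coefficient vector at the optimal rate. Under a memory constraint, quantifying uncertainty is therefore strictly harder than learning. Above the one-pass threshold, a constant-step cheap online bootstrap is asymptotically exact and has an efficient center.

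## 1. Introduction

SGD approximates the minimizer $x^*$ of
$$H(x)=\mathbb E\,h(x,\zeta),\qquad x\in\mathbb R^d,$$
by the updates $x_t=x_{t-1}-\eta_t\nabla h(x_{t-1},\zeta_t)$. It reads one observation at a time and stores $O(d)$ numbers. Classical confidence intervals for the entries of $x^*$ involve the inverse Hessian, which has $d^2$ entries.

We ask whether intervals of the classical length can always be obtained with memory comparable to that of SGD. We study least squares, where $\zeta=(a,y)$ and $h(x,\zeta)=\frac12(a^\top x-y)^2$. An obstruction in this case applies to every general-purpose method.

### 1.1 Existing Methods and Challenges

The plug-in method of Chen et al. (2020) stores a Hessian estimate. Their batch means, the online bootstrap of Fang et al. (2018), and the random scaling of Lee et al. (2022) avoid the Hessian. Building on Lam (2022), Lam and Wang (2023) show that a fixed number of perturbed SGD runs gives asymptotically exact intervals for all coordinates in $O(d)$ memory. Their guarantee is for fixed $d$. For least-squares SGD, Agrawalla et al. (2025) obtain inference when $n\gtrsim d^{1+\delta}$. Belomestny et al. (2026) prove lower bounds for inference based on averaged SGD. None of these results limits what an arbitrary low-memory procedure can do.

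Memory lower bounds for regression mostly concern point estimation:

- Steinhardt and Duchi (2015) treat sparse models.
- Dagan et al. (2019) treat one pass over a fixed system of equations.
- Sharan et al. (2019) show that subquadratic memory needs $\Omega(d\log\log(1/\epsilon))$ nearly noiseless samples for accuracy $\epsilon$.
- OpenAI (2026) obtains $\Omega(d\log(1/\epsilon))$ for noiseless samples.

The last two results concern one pass, a known design and very small noise. With an identity design and a bounded signal-to-noise ratio, averaging $y_ta_t$ already gives intervals of length $O(n^{-1/2})$. An obstruction at constant noise must therefore come from the unknown design.

Logarithmic iteration bounds are classical for methods that see a matrix only through matrix-vector products (Nemirovski and Yudin, 1983; see also Simchowitz et al., 2018). A streaming procedure can apply arbitrary functions to the raw observations, so those bounds do not cover it.

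### 1.2 Our Contributions

Our main result is a lower bound for all procedures with $M$ bits of memory and $p$ sequential passes. Unless $pn\gtrsim d\log(d^2/M)$, valid intervals have length at least about $M^{-1/4}$. For nearly linear memory and $n\asymp d$, this is about $n^{-1/4}$. With $n\asymp d$ and a bounded number of passes, the classical length requires $\Omega(d^2)$ bits. To our knowledge, this is the first memory lower bound that separates inference from estimation in this model.

We complement it with two short upper bounds, which show that the threshold is sharp. Table 1 summarizes the situation.

| Task, at accuracy $O(n^{-1/2})$ | Memory | Data requirement |
|---|---|---|
| Point estimate, root mean square error per coordinate | $O(d)$ numbers | one pass, $n\ge d$ |
| Intervals, design known to be the identity | $O(d)$ numbers | one pass |
| Intervals, unknown design | $O(d^2)$ numbers | one pass, $n\ge2d$ |
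| Intervals, unknown design (this paper) | $Cd\log d$ to $d^{2-\delta}$ bits | $pn\gtrsim d\log d$, necessary and sufficient for $n\gtrsim d$ |

*Table 1: The cost of estimation and inference in well-conditioned Gaussian regression.*

## 2. Methodology

For $\kappa>1$, let $\mathcal P_d(\kappa)$ be the set of centered Gaussian laws of $(a,y)\in\mathbb R^d\times\mathbb R$ whose covariance has all its eigenvalues in $[1/\kappa,\kappa]$. Under such a law, $y=a^\top x^*+\varepsilon$, where $\varepsilon$ is independent of $a$, $\operatorname{Var}\varepsilon\in[1/\kappa,\kappa]$, and $|x^*|\le\kappa$. Write $\Sigma=\operatorname{Cov}(a)$. We use $|\cdot|$ for Euclidean norm and interval length, $\|\cdot\|$ for operator norm, and $\|\cdot\|_F$ for Frobenius norm.

A **$(p,M)$-procedure** reads $n$ i.i.d. observations in order, $p$ times, and keeps $M$ bits between observations. Its new state is any measurable function of the old state, the current observation, the time, and a random tape independent of the data. Its output is a function of the final state and the tape. Computation and the tape are free.

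An interval $\mathcal I_i$ is **valid** if $P(x_i^*\in\mathcal I_i)\ge1-\gamma$ for every $P\in\mathcal P_d(\kappa)$.

Our upper bounds use two procedures. The first is the cheap online bootstrap of Lam and Wang, run with a constant step and a burn-in. It needs no knowledge of $\kappa$.

**Algorithm 1 (constant-step cheap online bootstrap).**

1. Set $\nu=\sqrt{d\log n/n}$, $\eta=\nu/d$ and $n_0=\lceil\sqrt\nu\,n\rceil$.
2. For $b=0,\dots,B$, start at $x_0^b=0$ and run
$$x_t^b=x_{t-1}^b-\eta W_{t,b}\,a_t(a_t^\top x_{t-1}^b-y_t).$$
Here $W_{t,0}=1$, and the other weights are independent $\mathrm{Exp}(1)$ variables.
3. Let $\bar x^b$ be the average of $x_{n_0}^b,\dots,x_{n-1}^b$. Report
$$\mathcal I_i=\bar x_i^0\pm t_{B,1-\gamma/2}\Big(\frac1B\sum_{b=1}^B(\bar x_i^b-\bar x_i^0)^2\Big)^{1/2}.$$

The second trades observations for passes. Its constants depend only on $\kappa$ and $\gamma$.

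**Algorithm 2 (cyclic minibatch SGD).**

1. Form $T_0=\lfloor n/m_0\rfloor$ consecutive minibatches of size $m_0=\lceil C_0d\rceil$.
2. Starting at zero, cycle $p$ times through them. On each, take one gradient step of size $1/(2\kappa)$ for its average loss.
3. Average the last $\lceil T_0/2\rceil$ iterates to get $\bar x$, and report $\mathcal I_i=\bar x_i\pm C_0'/\sqrt n$.

## 3. Main Theoretical Guarantees

**Theorem 1.** *Fix $\kappa>1$, $\gamma\in(0,1/2)$ and $\epsilon\in(0,1/4)$. There is $c>0$ with the following property. Suppose that*
$$n\ge d,\qquad d\le M\le cd^2,\qquad pn\le c\,d\log(d^2/M),\tag{1}$$
*and put $\Delta=cM^{-1/4}(M/d^2)^\epsilon$.*

*(a) If a $(p,M)$-procedure outputs a valid interval for $x_1^*$, then*
$$\sup_{P\in\mathcal P_d(\kappa)}\mathbb E_P|\mathcal I_1|\ge\Delta.$$

*(b) If it outputs a valid interval for every coordinate, then*
$$\sup_{P\in\mathcal P_d(\kappa)}\frac1d\sum_{i=1}^d\mathbb E_P|\mathcal I_i|\ge\Delta.$$

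The constant $\kappa$ may be arbitrarily close to one.

Part (b) gives the separation from estimation. For every $n\ge d$ and every law in the class, one pass of averaged SGD achieves $d^{-1}\mathbb E|\bar x-x^*|^2\le C/n$ (Bach and Moulines, 2013; see Appendix A.6). Its typical coordinate error is thus $O(n^{-1/2})$, even at the laws where valid low-memory intervals must be much longer on average.

**Theorem 2.** *Fix $\kappa>1$ and $\gamma\in(0,1/2)$.*

*(a) Fix $B\ge1$, and let $\sigma_i^2=\operatorname{Var}(\varepsilon)(\Sigma^{-1})_{ii}$. As $n\to\infty$ with $d\log n/n\to0$, Algorithm 1 satisfies, uniformly over $\mathcal P_d(\kappa)$ and $i$,*
$$\frac{\sqrt n(\bar x_i^0-x_i^*)}{\sigma_i}\Rightarrow N(0,1),\qquad P(x_i^*\in\mathcal I_i)\to1-\gamma,\qquad \frac{\sqrt n\,\mathbb E|\mathcal I_i|}{\sigma_i}\to2t_{B,1-\gamma/2}\,\mathbb E\sqrt{\chi_B^2/B}.$$
*It can be run with $O(Bd\log n)$ bits.*

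*(b) There is $C$ such that, if $d\ge C$, $Cd\le n\le d^2$ and $pn\ge Cd\log d$, then Algorithm 2 gives valid intervals of length at most $C/\sqrt n$ using $Cd\log d$ bits.*

Let $\mathcal L(n,p,M)$ be the smallest worst-case expected length of a valid $(p,M)$-procedure, in either sense of Theorem 1. Applying that theorem with $\epsilon=1/40$ gives the threshold.

**Corollary 3.** *There are $c,C>0$, depending only on $\kappa$ and $\gamma$, such that the following holds. Fix $\delta\in(0,1)$. For all large $d$, all $Cd\le n\le d^2$ and all $Cd\log d\le M\le d^{2-\delta}$,*
$$\sqrt n\,\mathcal L(n,p,M)\ \begin{cases}\ \ge d^{\delta/5}&\text{if }pn\le c\delta\,d\log d,\\ \ \le C&\text{if }pn\ge Cd\log d.\end{cases}$$

Three questions remain open. We do not claim that the exponent $1/4$ is optimal below the threshold. The two bounds do not match when $M=d^{2-o(1)}$. Finally, the lower bound covers sequential passes but not random access to the data, which the offline bootstrap of Lam and Wang uses.

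## 4. Ideas behind the Main Guarantees

We prove Theorem 1 in three steps. First, we make a regression coefficient depend on the far ends of two chains of hidden directions. Second, we show that a low-memory procedure learns along a chain at a speed of $O(1)$ links per $d$ observations read. Third, we show that it cannot detect a perturbation at an end it has not reached.

Several ingredients have precedents. Tridiagonal chains are standard in oracle lower bounds (Nemirovski and Yudin, 1983). Barnes et al. (2020) bound the Fisher information of a message through conditional means of the score. Bai et al. (2023) apply transport inequalities to compression. Shamir (2014) hides a perturbation in a random coordinate. Cai and Guo (2017) show how an unknown design lengthens honest intervals in sparse regression. Our treatment of repeated passes relies on an inequality of Hadar et al. (2019).

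Throughout, $C$ denotes a constant depending only on $\kappa,\gamma,\epsilon$. The constant $c$ in (1) is chosen last, and $o(1)$ denotes a quantity tending to zero with $c$. Choose $\beta\in(0,1/2)$ with $(1\pm2\beta)^2\in[1/\kappa,\kappa]$, and set
$$D=d-1,\quad m=\lceil\sqrt M\rceil,\quad T=\lceil n/m\rceil,\quad \Lambda=D/m,$$
$$\lambda=\beta^2/16,\quad \rho=\lambda^{4/\epsilon},\quad k=\Big\lceil\frac{\log\Lambda}{\log(1/\rho)}\Big\rceil,\quad \tau^2=\frac{\Lambda^{-\epsilon}}m.$$
For small $c$, condition (1) implies
$$\frac1{4\sqrt c}\le\Lambda\le\sqrt D\le m,\qquad p\le k\le1+\log\Lambda,\qquad 1\le\frac{Tm}D\le\frac{pTm}D\le12c\log\Lambda.\tag{2}$$
Also $\rho^k\le1/\Lambda$ and $\lambda^{2k}\ge(\rho/\Lambda)^{\epsilon/2}$.

### 4.1 Two Hidden Chains

Draw $U=(u_1,\dots,u_k)$ and $V=(v_1,\dots,v_k)$ with independent $N(0,I_D)$ columns, and put $\theta=(U,V)$. Let $K$ be the $(k+1)\times(k+1)$ tridiagonal matrix with diagonal entries $1$ and neighboring entries $1/4$.

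Given $\theta$, an observation is generated as follows. Draw independent latent vectors $(g_0,\dots,g_k)$ and $(h_0,\dots,h_k)$ from $N(0,K)$, and independent $z,z'\sim N(0,I_D)$. Set
$$\xi=z+\frac\beta{\sqrt D}\sum_{j=1}^kg_ju_j,\qquad \xi'=z'+\frac\beta{\sqrt D}\sum_{j=1}^kh_jv_j,\qquad a=\Big(h_0,\frac{\xi+\xi'}{\sqrt2}\Big),\qquad y=g_0.$$
Call this law $P_\theta$. One chain starts at the response and the other at the first covariate.

Let $i$ be uniform on $\{1,\dots,D\}$ and independent of everything else. Define $\theta'$ by replacing $u_k$ with $u_k+\tau v$, where the direction $v$ and the target coordinate $\iota$ are:

- for part (a), $v=v_k$ and $\iota=1$;
- for part (b), $v=\sqrt D\,e_i$ and $\iota=i+1$.

**Lemma 4.** *With probability $1-o(1)$ over $(\theta,i)$, both $P_\theta$ and $P_{\theta'}$ belong to $\mathcal P_d(\kappa)$, and*
$$|x_\iota^*(\theta')-x_\iota^*(\theta)|\ge\tau\lambda^{2k}/C.$$

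The proof is in Appendix A.2.

### 4.2 From Bounded Memory to Slow Propagation

Fix the random tape. Append ignored observations so that there are $Tm$ in total, and split them into $T$ consecutive blocks. Give block $b$ to a player, who sees $\xi$ and $\xi'$ separately. Stacking rows, this player's data are
$$\mathcal D_b=(X,g_0,X',h_0),\qquad X=Z+\beta D^{-1/2}GU^\top,\qquad G=(g_1,\dots,g_k).$$
From now on $g_j,h_j\in\mathbb R^m$ are columns of latent variables. We omit the block index when it is clear.

The players simulate the procedure by announcing its state at the end of each block. Let $\Pi_s$ be the transcript after $s\le pT$ turns. For every possible transcript $\pi$,
$$\mathbf 1\{\Pi_s=\pi\}=\prod_{b=1}^T\chi_b^\pi(\mathcal D_b),\tag{3}$$
where $\chi_b^\pi$ indicates that player $b$'s messages in $\pi$ agree with that player's data. Hence the blocks, including their latent variables, are independent given $(\theta,\Pi_s)$. Write
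$$\psi_b^\pi(\theta)=\prod_{b'\ne b}\mathbb E_\theta\chi_{b'}^\pi.$$
For transcripts of positive probability, each factor is smooth and positive in $\theta$.

For a fixed block, put
$$\mathcal C=\sigma(U,G,g_0,X',h_0),\qquad \mathcal F_s=\mathcal C\vee\sigma(\Pi_s).$$
By (3), given $\mathcal F_s$, the matrix $Z$ is independent of $V$ and the other blocks.

A **partner** of $Z$ at time $s$ is a standard Gaussian matrix $Z^\circ$ that is independent of $\mathcal F_s$ and is generated from $(\mathcal F_s,Z)$ and fresh randomness. Given $\mathcal F_s$, the pair $(Z,Z^\circ)$ is again independent of $V$ and the other blocks. A partner therefore remains a partner until its own player speaks again. We start with $Z^\circ=Z$ and replace it at each of that player's turns.

For the current partners, define
$$R_j^b(s)=\frac1D\,\mathbb E|(Z-Z^\circ)^\top g_j|^2\le4m,\qquad F_j(s)=\sum_{b=1}^TR_j^b(s).$$
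The first lemma says that $F_j$ controls what is known about $u_j$.

**Lemma 5.** *Let $J\subset\{1,\dots,k\}$ and $U_J=(u_l)_{l\in J}$. Let $\mathcal V$ consist of $\Pi_s$, the data and latent variables of block $b$, and all columns of $\theta$ outside $U_J$. Then*
$$I(U_J;\mathcal V)\le\frac12\sum_{l\in J}\big(m+F_l(s)\big).$$

*Proof.* Let $S_b=\beta D^{-1/2}Z^\top g_l$ be the complete-data score for $u_l$ in block $b$. Then
$$\nabla_{u_l}\log\mathbb E_\theta\chi_b^{\pi}=\mathbb E[S_b\mid\theta,\Pi_s=\pi].$$
Scores of distinct blocks are centered and independent given $\theta$, and they remain independent given $(\theta,\Pi_s)$. Their conditional means are therefore orthogonal in $L^2$. Since $\mathbb E[Z^{\circ\top}g_l\mid\theta,\Pi_s]=0$, Jensen's inequality gives
$$\mathbb E|\nabla_{u_l}\log\psi_b^{\Pi_s}|^2\le F_l(s).$$

Given the latent variables and the other columns, block $b$ carries information at most $\frac12\mathbb E\|D^{-1/2}G_JU_J^\top\|_F^2=m|J|/2$ about $U_J$. The resulting posterior is Gaussian with covariance at most $I$. Revealing $\Pi_s$ multiplies its density by $\psi_b^{\Pi_s}$. The logarithmic Sobolev inequality bounds the additional information by $\frac12\sum_{l\in J}F_l(s)$. ∎

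Suppose that player $b$ speaks at turn $s$, and let
$$\mathcal K_j=I(g_j;\mathcal D_b,\Pi_{s-1}).$$
The part of $X$ that is informative about $u_j$ is $X^\top g_j$. A player who does not know $g_j$ cannot single out this part in a short message.

**Lemma 6.** *The new partner can be chosen so that, for all $j$,*
$$R_j^b(s)\le C\big(km^2/D+\mathcal K_j\big).$$

In turn, learning $g_j$ requires knowledge of a neighboring hidden direction.

**Lemma 7.** *For $j\ge2$ and $J=\{j-1,j,j+1\}\cap\{1,\dots,k\}$,*
$$\mathcal K_j\le C\Big(\frac{m^2}D+\sum_{l\in J}\Big[R_l^b(s-1)+\frac mD F_l(s-1)\Big]\Big).$$

These lemmas are proved in Appendices A.3 and A.4. Together they limit the speed of learning.

**Proposition 8.** *At the final time, $F_k\le Cm\Lambda^{\epsilon/3}$. The same bound holds for the analogous quantity $F_k'$ of the chain $V$.*

*Proof.* Put $w_j=m\rho^j+km^2/D$. Let $f_s=\max_jR_j^b(s)/w_j$, where $b$ is the speaker at turn $s$, and set $f_s=0$ for $s\le0$. We have $R_1^b/w_1\le4/\rho$, and $w_l\le w_j/\rho$ whenever $|l-j|\le1$. Lemmas 6 and 7 thus give a constant $C_1\ge1$ with
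$$f_s\le C_1\Big(1+f_{s-T}+\frac mD\sum_{s'<s}f_{s'}\Big).$$
We claim that $f_s\le3C_1e^{3C_1sm/D}$. If this holds before time $s$, each of the three terms in parentheses is at most $e^{3C_1sm/D}$. For the second, use $Tm\ge D$ and $3C_1e^{-3C_1}\le1$. For the third, sum a geometric series. The claim follows by induction.

Since $w_k\le2km^2/D$,
$$F_k\le6C_1km\,\frac{Tm}D\,e^{3C_1pTm/D}.$$
Now use (2), with $c$ so small that $36C_1c\le\epsilon/4$. The argument applies to any protocol with these message sizes and this speaking order, and the players' data are symmetric in the two chains. It therefore also bounds $F_k'$. ∎

### 4.3 From Slow Propagation to Long Intervals

Let $P_\theta^\Pi$ be the law of the final transcript. The following lemma is proved in Appendix A.5.

**Lemma 9.** *In both cases (a) and (b), and for every $r\ge2$,*
$$\mathbb E_{\theta,i}\,\mathrm{KL}(P_\theta^\Pi\|P_{\theta'}^\Pi)\le C\tau^2\Big(F_k+\frac{Tm}D(m+F_k')\Big)+C_rT(\tau^2m)^{r/2}.$$

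**Proof of Theorem 1.** Take $r=6/\epsilon$. By (2), $T\le\Lambda^2$. Proposition 8 then bounds the divergence in Lemma 9 by $C\Lambda^{-\epsilon/2}+C\Lambda^{-1}=o(1)$. This holds for every tape, and hence for the joint law of tape and transcript. By Pinsker's inequality, the total variation distance $\mathrm{TV}$ between the two output laws has expectation $o(1)$.

On the event of Lemma 4, validity at both laws gives
$$P_\theta\big(\mathcal I_\iota\text{ contains }x_\iota^*(\theta)\text{ and }x_\iota^*(\theta')\big)\ge1-2\gamma-\mathrm{TV}.$$
Averaging over $(\theta,i)$ shows that some $P_\theta\in\mathcal P_d(\kappa)$ satisfies
$$\mathbb E_i\,\mathbb E_\theta|\mathcal I_\iota|\ge(1-2\gamma-o(1))\frac{\tau\lambda^{2k}}C\ge\frac{\Lambda^{-\epsilon}}{C\sqrt m}\ge\frac{M^{-1/4}(M/d^2)^\epsilon}C.$$
This is part (a). In case (b), the left side averages over $d-1$ of the $d$ coordinates, which loses at most a factor of two. ∎

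## 5. Application in Least-Squares Computation

The statistical lower bound also limits numerical algorithms.

**Corollary 10.** *Fix $\kappa>1$. There is $c>0$ such that the following holds for $n=2d$ and $d\le M\le cd^2$. Suppose that a $(p,M)$-procedure approximates the first coordinate of the empirical least-squares solution to within $d^{-1/2}$, with probability at least $0.9$ under every law in $\mathcal P_d(\kappa)$. Then $p\ge c\log(d^2/M)$.*

*Proof.* That coordinate is unbiased for $x_1^*$ and has variance at most $\kappa^2/(n-d-1)$. Its approximation therefore gives an interval of length $Cd^{-1/2}$ with coverage $0.8$. With fewer passes, Theorem 1(a) at $\epsilon=1/8$ would force length at least a constant times $d^{-1/2}(d^2/M)^{1/8}$. This is a contradiction for small $c$. ∎

These least-squares problems have bounded condition number with high probability, so gradient descent solves them in $O(\log d)$ passes. That pass count is optimal among all algorithms with $d^{2-\delta}$ bits, whether or not they use gradients.

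## Appendix A. Useful Lemmas and Missing Proofs

### A.1 Known Inequalities

Write $\mathsf N$ for a standard Gaussian law of the relevant dimension. We use the chain rule and convexity of KL divergence, together with four facts.

**Transport** (Talagrand, 1996). Any $w\sim\mu$ can be coupled with $w^\circ\sim\mathsf N$ so that $\mathbb E|w-w^\circ|^2\le2\,\mathrm{KL}(\mu\|\mathsf N)$. We apply this to conditional laws, choosing optimal couplings measurably.

**Logarithmic Sobolev** (Gross, 1975). If $\mu_0$ is Gaussian with covariance at most $I$, and $d\mu\propto\psi\,d\mu_0$ for smooth positive $\psi$, then $\mathrm{KL}(\mu\|\mu_0)\le\frac12\mathbb E_\mu|\nabla\log\psi|^2$.

**Quadratic forms.** If $0\preceq S\preceq LI$, then
$$\mathbb E_\mu\,w^\top Sw\le2\operatorname{tr}S+4L\,\mathrm{KL}(\mu\|\mathsf N).\tag{4}$$
This follows from the variational formula for KL and the bound $\log\mathbb E_{\mathsf N}e^{w^\top Sw/(4L)}\le\operatorname{tr}S/(2L)$.

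**Interactive data processing** (Hadar et al., 2019, building on Liu et al., 2017). Let two parties hold vectors $\mathsf A$ and $\mathsf B$ whose coordinate pairs are i.i.d. jointly Gaussian with correlation $\varrho$. Let $\Pi$ be the transcript of a finite protocol with private randomness, and $P$ the joint law. Let $\bar P$ be the law when the same protocol runs on independent inputs with the same marginals. Then
$$\mathrm{KL}(P_{\mathsf A,\Pi}\|\bar P_{\mathsf A,\Pi})\le I(\mathsf A;\mathsf B)-I(\mathsf A;\mathsf B\mid\Pi)\le\varrho^2I(\mathsf A,\mathsf B;\Pi).\tag{5}$$

Several times we discard an event of probability at most $Ce^{-m/C}$, such as $\{|g_j|^2>4m\}$. In each case the integrand has second moment polynomial in $D$. Since $m\ge\sqrt D$, the discarded contribution is at most $C/D$.

### A.2 Proof of Lemma 4

Let $\ell=(g_0,\dots,g_k,h_0,\dots,h_k)$ be the latent vector of one observation. Index coordinates by these symbols. Put
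$$A=\frac\beta{\sqrt{2D}}\,[\,0,U,0,V\,],\qquad Q=\big(\operatorname{diag}(K,K)^{-1}+A^\top A\big)^{-1}.$$
Then $a=(h_0,w)$, where $w=\bar z+A\ell$ and $\bar z\sim\mathsf N$. Given $w$, the vector $\ell$ has covariance $Q$ and mean $QA^\top w$. Conditioning further on $h_0$ gives
$$x_1^*=\frac{Q_{g_0h_0}}{Q_{h_0h_0}},\qquad x_{i+1}^*=e_i^\top AQ\,(e_{g_0}-x_1^*e_{h_0}).\tag{6}$$

Put $\mu=\beta^2/2$ and $\Gamma=\mathbb EA^\top A=\mu\operatorname{diag}(0,I_k,0,I_k)$. We have $\mathbb E\|A^\top A-\Gamma\|_F^2\le Ck^2/D$ and $\mathbb E|A^\top e_i|^2\le k/D$. Thus, with probability $1-o(1)$,
$$\|A^\top A-\Gamma\|\le D^{-1/4},\qquad |A^\top e_i|\le D^{-1/4}.$$
Work on this event, use primes for quantities at $\theta'$, and note that $\tau\le D^{-1/4}$.

Both $\|A\|$ and $\|A'\|$ are at most $\beta$ for large $D$. The vector $(g_0,h_0,\bar z)$ has identity covariance, and $\|K\|\le3/2$. Every unit projection of $(a,y)$ therefore has standard deviation in $[1-2\beta,1+2\beta]$. This proves membership in $\mathcal P_d(\kappa)$.

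The matrices $Q,Q'$ have spectra in $[1/3,3/2]$, and $\|Q'-Q\|\le C\tau$. Both are within $CD^{-1/4}$ of the block-diagonal matrix $Q^0=(\operatorname{diag}(K,K)^{-1}+\Gamma)^{-1}$. Let $K_1$ be $K$ without its first row and column. Gaussian conditioning and the cofactor formula give
$$q:=Q^0_{g_0g_k}=Q^0_{h_0h_k}=\tfrac14\big[(I+\mu K_1)^{-1}\big]_{1k}=\frac{(-\mu/4)^{k-1}}{4\det(I+\mu K_1)}.$$
By Hadamard's inequality the determinant is at most $2^k$. Hence $|q|\ge\lambda^k$.

In case (a), $A'=A+\tau Ae_{h_k}e_{g_k}^\top$. The identity $Q'-Q=-Q'(A'^\top A'-A^\top A)Q$ yields
$$Q'-Q=-\tau\mu\,Q^0(e_{h_k}e_{g_k}^\top+e_{g_k}e_{h_k}^\top)Q^0+O(\tau D^{-1/4}).$$
The main term has $(g_0,h_0)$ entry $-\tau\mu q^2$ and $(h_0,h_0)$ entry zero. By (6), $x_1^*$ changes in absolute value by at least $\frac23\tau\mu q^2-C\tau D^{-1/4}$.

In case (b), $A'=A+\tau\sqrt\mu\,e_ie_{g_k}^\top$. By (6), $x_{i+1}^*$ changes by $\tau\sqrt\mu\,q+O(\tau D^{-1/4})$.

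Since $\lambda^{2k}\ge D^{-1/16}/C$, the main term dominates in both cases. ∎

### A.3 Proof of Lemma 6

Let $\mathcal O_0=\sigma(g_0,X',h_0)$ and $\mathcal O=\mathcal O_0\vee\sigma(\Pi_s)$. The Gaussian shift formula gives
$$\mathbb E\,\mathrm{KL}(P_{X\mid\mathcal C}\|\mathsf N)=\tfrac12\mathbb E\|\beta D^{-1/2}GU^\top\|_F^2\le mk/2.$$
Given $\mathcal C$ and the preceding transcript, another player's message is independent of $X$. Player $b$ sends at most $pM$ bits, so $I(X;\Pi_s\mid\mathcal C)\le pM$. Since $\mathcal O\subset\mathcal F_s$,
$$\mathbb E\,\mathrm{KL}(P_{X\mid\mathcal O}\|\mathsf N)\le mk/2+pM.$$
By transport, we can generate from $(X,\mathcal O)$ a standard Gaussian matrix $X^\circ$, independent of $\mathcal O$, such that $E=X-X^\circ$ satisfies
$$\mathbb E\|E\|_F^2\le mk+2pM\le3km^2.$$

Next regard the protocol as an exchange between a holder of $X$ and a holder of $\mathcal C$, $V$ and the other blocks. Both know $\mathcal O_0$. Each message is a function of one party's input and the past, so conditioning on it cannot increase the mutual information between the inputs. Initially, $X$ depends on the second input only through $\mathcal C$. Consequently,
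$$\mathbb E\,\mathrm{KL}(P_{X^\circ\mid\mathcal F_s}\|\mathsf N)=I(X^\circ;\mathcal C\mid\mathcal O)\le I(X;\mathcal C\mid\mathcal O)\le I(X;\mathcal C\mid\mathcal O_0)\le mk/2.$$
A second use of transport, now given $\mathcal F_s$, produces a partner $Z^\circ$ with $\mathbb E\|X^\circ-Z^\circ\|_F^2\le mk$.

We have
$$(Z-Z^\circ)^\top g_j=E^\top g_j+(X^\circ-Z^\circ)^\top g_j-\beta D^{-1/2}UG^\top g_j.$$
The third term has second moment at most $\mathbb E|G^\top g_j|^2\le3km^2$. Discarding $\{|g_j|^2>4m\}$ bounds the second moment of the second term by $Ckm^2$.

For the first term, Gaussian operator-norm bounds for $Z,G,U,X^\circ$ give $\|E\|\le C\sqrt D$ outside an event of probability $Ce^{-D}$. Since $X^\circ$ was generated from the player's view,
$$\mathbb E\,\mathrm{KL}(P_{g_j\mid X,\mathcal O,X^\circ}\|\mathsf N)=\mathcal K_j.$$
Apply (4) conditionally on $(X,\mathcal O,X^\circ)$, with $S=EE^\top$, to obtain
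$$\mathbb E|E^\top g_j|^2\le C(km^2+D\mathcal K_j).$$
Adding the three bounds and dividing by $D$ proves the lemma. ∎

### A.4 Proof of Lemma 7

Write $\Pi=\Pi_{s-1}$, and let $Z^\circ$ be the partner at that time. Define
$$\mathcal T=\sigma\big(V,(u_l,g_l)_{l\notin J},g_0,X',h_0\big),\qquad N=Z+\beta D^{-1/2}G_JU_J^\top.$$
Since $K$ is tridiagonal and $j\ge2$, the vector $g_j$ is independent of $\mathcal T$. Given $\mathcal T$, the player's data are a function of $N$. Therefore
$$\mathcal K_j\le I(G_J;N,\Pi\mid\mathcal T).\tag{7}$$

Condition on $(G_J,\mathcal T)$, and put
$$\alpha^2=2\|G_J\|_F^2/D,\qquad L=\frac{\beta G_J}{\alpha\sqrt D},\qquad\text{so that }\|L\|^2\le\tfrac12.$$
After enlarging the probability space, write $Z=L\Xi+\tilde Z$. Here $\Xi$ is a standard Gaussian $|J|\times D$ matrix, and $\tilde Z$ is an independent Gaussian matrix with column covariance $I-LL^\top$. We draw $\Xi$ from its conditional law given $(Z,G_J)$, using fresh randomness. Then
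$$N=L\Upsilon+\tilde Z,\qquad \Upsilon=\alpha U_J^\top+\Xi.$$

Thus $\Pi$ is a two-party transcript. One party holds $\Upsilon$ and privately draws $\tilde Z$. The other holds $U_J$ and privately generates the remaining blocks. The coordinates of their inputs have squared correlation at most $\alpha^2$.

In the independent-input law $\bar P$ of (5),
$$\bar P(\Pi=\pi\mid N)=\chi_b^\pi(\mathcal D_b)\,\mathbb E[\psi_b^\pi(\theta)\mid\mathcal T],$$
which does not depend on $G_J$. Hence the right side of (7) is at most the expected divergence of $P_{N,\Pi\mid G_J,\mathcal T}$ from the reference law $\mathsf N(dN)\,\bar P(\Pi\mid N)$.

By (3), the likelihood ratio $dP/d\bar P$ for $(\Upsilon,\tilde Z,\Pi)$ depends only on $(\Upsilon,\Pi)$. The chain rule, data processing and (5) now give
$$\mathcal K_j\le\mathbb E\,\mathrm{KL}(P_{N\mid G_J}\|\mathsf N)+\mathbb E\big[\alpha^2I_*(U_J;\Pi)\big]+\mathbb E\big[\alpha^2I_*(\Xi;\Pi\mid U_J)\big],\tag{8}$$
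where $I_*$ denotes information computed at the given value of $(G_J,\mathcal T)$.

*First term.* Given $G_J$, the $D$ columns of $N$ are independent with covariance $I+\beta^2G_JG_J^\top/D$. Using $x-\log(1+x)\le x^2/2$, the term is at most $\mathbb E\|G_J\|_F^4/(4D)\le Cm^2/D$.

*Second term.* We always have $I_*(U_J;\Pi)\le pTM$, so we may discard $\{\|G_J\|_F^2>12m\}$. Lemma 5 then bounds the term by
$$C\frac mD\sum_{l\in J}\big(m+F_l(s-1)\big).$$

*Third term.* The matrix $\Xi$ equals $L^\top Z$ plus fresh Gaussian noise with column covariance $I-L^\top L\succeq I/2$. Replacing $Z$ by $Z^\circ$ in this expression gives a standard Gaussian matrix independent of $(\mathcal F_{s-1},V)$. By convexity and the Gaussian shift formula,
$$I_*(\Xi;\Pi\mid U_J)\le\mathbb E\big[\|L^\top(Z-Z^\circ)\|_F^2\mid G_J,\mathcal T\big].$$
Multiplying by $\alpha^2$ and averaging gives at most $\sum_{l\in J}R_l^b(s-1)$.

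Substituting the three bounds in (8) completes the proof. ∎

### A.5 Proof of Lemma 9

We first bound the detectability of a scalar shift.

**Lemma 11.** *Let $Y,Y^\circ$ be standard normal, with $Y^\circ$ independent of a $\sigma$-field $\mathcal G$. For $\sigma>0$ and $r\ge2$,*
$$\mathbb E\big[-\log\mathbb E(e^{\sigma Y-\sigma^2/2}\mid\mathcal G)\big]\le C\sigma^2\mathbb E(Y-Y^\circ)^2+C_r\sigma^r.$$

*Proof.* Put $f(y)=e^{\sigma y-\sigma^2/2}$, $\ell=\mathbb E[f(Y)\mid\mathcal G]$ and $x=\sigma|\mathbb E[Y\mid\mathcal G]|$. Jensen's inequality gives $\mathbb E[-\log\ell]\le\sigma^2/2$, which settles $\sigma\ge1$.

Suppose $\sigma<1$. The function $f$ is $e\sigma$-Lipschitz on $(-\infty,1/\sigma]$. The Gaussian tail bound and Cauchy–Schwarz give
$$\mathbb E(\ell-1)^2\le\mathbb E\big(f(Y)-f(Y^\circ)\big)^2\le e^2\sigma^2\mathbb E(Y-Y^\circ)^2+C_r\sigma^r.$$
If $\ell\ge e^{-2}$, then $-\log\ell\le1-\ell+C(1-\ell)^2$. Otherwise, Jensen's inequality gives $2<-\log\ell\le\frac12+x$, and so $-\log\ell\le2x^r$. In both cases,
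$$-\log\ell\le1-\ell+C(1-\ell)^2+2x^r.$$
Take expectations, using $\mathbb E\ell=1$ and $\mathbb Ex^r\le C_r\sigma^r$. ∎

We now work at the final time, and write $\mathcal F$ for the final $\mathcal F_s$ of a given block. Put
$$w=Z^\top g_k/|g_k|,\qquad w^\circ=Z^{\circ\top}g_k/|g_k|.$$
The complete-data likelihood ratio of $\theta'$ to $\theta$ in this block is
$$\ell_b=e^{\sigma Y-\sigma^2/2},\qquad Y=\frac{\langle w,v\rangle}{|v|},\qquad \sigma=\frac{\beta\tau|g_k||v|}{\sqrt D}.$$
By (3) and Jensen's inequality,
$$\mathbb E\,\mathrm{KL}(P_\theta^\Pi\|P_{\theta'}^\Pi)=\sum_b\mathbb E[-\log\mathbb E(\ell_b\mid\Pi,\theta,i)]\le\sum_b\mathbb E[-\log\mathbb E(\ell_b\mid\mathcal F,V,i)].$$
We apply Lemma 11 conditionally on $(\mathcal C,V,i)$. Since $\mathbb E\sigma^r\le C_r(\tau^2m)^{r/2}$, it suffices to construct a standard normal $Y^\circ$, independent of $(\mathcal F,V,i)$, such that
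$$\mathbb E\,\sigma^2(Y-Y^\circ)^2\le C\tau^2\Big(R_k^b+\frac mD(m+F_k')\Big).\tag{9}$$

*Case (b).* Take $Y^\circ=w_i^\circ$. Averaging over $i$ shows that the left side of (9) equals $\beta^2\tau^2R_k^b$.

*Case (a).* Lemma 5 for the second chain gives $I(v;\mathcal F)\le(m+F_k')/2$. By transport, generate from $(v,\mathcal F)$ a vector $v^\circ\sim\mathsf N$, independent of $\mathcal F$, with
$$\mathbb E|v-v^\circ|^2\le m+F_k'.$$
Given $\mathcal F$, the pair $(w,w^\circ)$ is independent of $(V,v^\circ)$. Thus $Y^\circ=\langle w^\circ,v^\circ\rangle/|v^\circ|$ is standard normal and independent of $(\mathcal F,V,v^\circ)$.

Define
$$E_1=\mathbb E[(w-w^\circ)w^{\circ\top}\mid\mathcal F],\qquad E_2=\mathbb E[(v-v^\circ)v^{\circ\top}\mid\mathcal F].$$
Conditional independence gives
$$\mathbb E[\langle w,v\rangle\langle w^\circ,v^\circ\rangle\mid\mathcal F]=\langle I+E_1,I+E_2\rangle_F.$$
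Write $\mathbb E_G$ for expectation given $G$. Both $\langle w,v\rangle$ and $\langle w^\circ,v^\circ\rangle$ have conditional second moment $D$. Since $\mathbb E_G|w|^2=\mathbb E_G|w^\circ|^2$, we have $-2\,\mathbb E_G\operatorname{tr}E_1=\mathbb E_G|w-w^\circ|^2$. Bessel's inequality gives $\mathbb E_G\|E_1\|_F^2\le\mathbb E_G|w-w^\circ|^2$. The same two facts hold for $E_2$ and $v$. Expanding the square,
$$\begin{aligned}\mathbb E_G\big(\langle w,v\rangle-\langle w^\circ,v^\circ\rangle\big)^2&=-2\,\mathbb E_G\big[\operatorname{tr}E_1+\operatorname{tr}E_2+\langle E_1,E_2\rangle_F\big]\\&\le2\,\mathbb E_G\big[|w-w^\circ|^2+|v-v^\circ|^2\big].\end{aligned}$$

Finally,
$$|v|(Y-Y^\circ)=\langle w,v\rangle-\langle w^\circ,v^\circ\rangle+(|v^\circ|-|v|)Y^\circ.$$
Therefore
$$\mathbb E\,\sigma^2(Y-Y^\circ)^2\le\frac{C\tau^2}D\,\mathbb E\Big[|g_k|^2\big(|w-w^\circ|^2+|v-v^\circ|^2\big)\Big].$$
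The first term is $C\tau^2R_k^b$. Discarding $\{|g_k|^2>4m\}$ in the second proves (9). ∎

### A.6 Proof of Theorem 2

**Part (a).** Fix a run and put $r_t=x_t-x^*$. Then
$$r_t=(I-\eta\Sigma)r_{t-1}+\eta\omega_t,\qquad \omega_t=W_t\varepsilon_ta_t-(W_ta_ta_t^\top-\Sigma)r_{t-1},$$
and the $\omega_t$ are martingale differences. For fixed $u$ and small $\eta d$, Gaussian fourth moments give
$$\mathbb E|(I-\eta Waa^\top)u|^2\le(1-2\eta/\kappa+6\kappa^2\eta^2d)|u|^2\le(1-\eta/\kappa)|u|^2.\tag{10}$$
The noise adds at most $C\eta^2d$ to $\mathbb E|r_t|^2$ at each step. Hence $\mathbb E|r_t|^2\le C$ and $\mathbb E(u^\top\omega_t)^2\le C|u|^2$. Unrolling the recursion yields
$$\mathbb E(u^\top r_t)^2\le C|u|^2(e^{-2\eta t/\kappa}+\eta).$$
Since $\eta n_0\ge\nu^{-1/2}\log n$ and $\eta\ge1/n$, this is at most $C\eta|u|^2$ for $t\ge n_0$ and small $\nu$.

With $n_1=n-n_0$, summing the recursion gives
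$$\bar x-x^*=\Sigma^{-1}\Big(\frac{r_{n_0}-r_n}{\eta n_1}+\frac1{n_1}\sum_{t>n_0}\omega_t\Big).\tag{11}$$
Also $\mathbb E|r_t|^2\le C\nu$ for $t\ge n_0$. Therefore
$$\sqrt{n_1}(\bar x_i^b-x_i^*)=\frac1{\sqrt{n_1}}\sum_{t>n_0}W_{t,b}\,\varepsilon_t(\Sigma^{-1}a_t)_i+\mathrm{Rem},$$
where $\mathbb E\,\mathrm{Rem}^2\le C/(\eta n_1)+C\nu\le C\nu$.

The i.i.d. vectors $(1,W_{t,1}-1,\dots,W_{t,B}-1)\,\varepsilon_t(\Sigma^{-1}a_t)_i/\sigma_i$ are centered. They have identity covariance and uniformly bounded third moments. By Lyapunov's theorem, along any sequence of laws and coordinates,
$$\frac{\sqrt n}{\sigma_i}\big(\bar x_i^0-x_i^*,\ \bar x_i^1-\bar x_i^0,\ \dots,\ \bar x_i^B-\bar x_i^0\big)\Rightarrow N(0,I_{B+1}).$$
Coverage follows from the Student pivot of Lam (2022). Second moments are bounded, so the expected length also converges.

For the memory bound, round each coordinate to a multiple of $n^{-3}$ after every update. By (10), this changes each iterate by at most $\sqrt d/n^2$ in $L^2$. Abort, reporting $\{0\}$, if an iterate exceeds $n$ in norm. This has probability $O(B/n)$. The limits are unchanged, and each stored number needs $O(\log n)$ bits.

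Taking $W_t=1$, $n_0=0$ and $\eta=1/(Cd)$ in (11) gives $\mathbb E|\bar x-x^*|^2\le C(d^2/n^2+d/n)$. This is the estimation bound quoted in Section 3.

**Part (b).** For large $C_0$, Gaussian covariance concentration shows that every minibatch covariance has spectrum in $[1/(2\kappa),2\kappa]$, except with probability $2T_0e^{-d}$. Condition on covariates with this property. Each update then contracts by the factor $\phi=1-1/(4\kappa^2)$.

The conditional bias of $\bar x$ has norm at most $\kappa\phi^{pT_0/2}$. This is at most $1/n$ when $pn\ge Cd\log d$ and $n\le d^2$.

Let $A_b$ and $\varepsilon_b$ be the design and noise of minibatch $b$. The centered part of $\bar x_i$ has the form
$$\frac1{2\kappa m_0}\sum_{b=1}^{T_0}\varepsilon_b^\top A_bw_b,\qquad |w_b|\le\frac2{T_0(1-\phi)},$$
where $w_b$ depends only on the covariates. The bound holds because the averaging window has length at most $T_0$. Each lag between a visit to minibatch $b$ and an averaged iterate therefore occurs at most once.

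The conditional variance is thus at most $C/(m_0T_0)\le C/n$. Chebyshev's inequality gives coverage at least $1-\gamma/2$ for large $C_0'$ and $d$. Rounding the iterates and accumulators as in part (a) changes the output by $O(n^{-3/2})$. These quantities are polynomially bounded in $n$ except with vanishing probability. Hence $O(d\log d)$ bits suffice for coverage $1-\gamma$. ∎
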